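# A Short Proof of the Posterior Formulae for Species Sampling under the Ordered Pitman–Yor Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a species sampling problem with ordering, species are ranked by a weight, such as the age of an allele, and one predicts the frequencies of the $r$ highest-ranked species in an enlarged sample. Under the ordered Pitman–Yor process (PYP) prior with $\alpha\in[0,1)$ and $\theta>0$, Balocchi, Camerlenghi and Favaro found the posterior distribution of these frequencies on two events: the $r$ species are all new, or they are all old. We give a short proof of their theorem from the definition of the prior. By exchangeability, the members of the $r$ highest-ranked species may be observed last, in increasing order of weight. Only the predictive probabilities of order $1$ are then needed, and their product telescopes. The same argument covers every mixed arrangement of old and new species.

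## 1 Introduction

Species sampling problems (SSPs) ask what a sample from a population reveals about the species composition of further samples. The classical example is the prediction of the number of unseen species (Good and Toulmin, 1956). The Bayesian nonparametric (BNP) approach places a prior on the unknown discrete distribution of the population. An SSP then becomes the study of a random partition of $n+m$ individuals, given its restriction to the first $n$ (Lijoi et al., 2007, 2008).

In population genetics, species are alleles and are naturally ordered by age. Donnelly and Tavaré (1986) found the law of the age-ordered partition under the infinitely-many neutral alleles model. Its two-parameter extension is the ordered partition induced by the ordered PYP (Gnedin and Pitman, 2005; James, 2006). Under this prior, Balocchi et al. (2024, Theorem 1) obtained posterior formulae for the first $r$ order frequencies in an enlarged sample.

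Their proof, the only one of which we are aware, starts from the probability function of the whole ordered partition. It sums this function over the allocations of the remaining individuals and over the interleavings of the remaining old and new species. It then identifies the sum through the conditional law of the number of unseen species, and finally sums over that number. The computation is done once for each of the two parts of the theorem.

### 1.1 Our contributions

We prove the same theorem, for all $\alpha\in[0,1)$, $\theta>0$ and all admissible $n,m,r$, with none of these sums. The idea is to fix which individuals form the first $r$ species and to let everyone else arrive before them. The early arrivals are unconstrained, so nothing has to be computed about them. Each later arrival must take order $1$ when it arrives, and the probabilities of these steps telescope. Both parts of the theorem follow at once.

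The only inputs are exchangeability and two of the predictive probabilities that define the prior. We use neither the probability function of the ordered partition nor the law of the number of species. As by-products, we treat the case in which the first $r$ species are partly old and partly new, which the original theorem leaves out, and we derive the posterior mean for $r=1$ without beta integrals.

The independence behind the proof is a labelled form of the regenerative property of Gnedin and Pitman (2005, Definition 1.1 and Proposition 3.1). That property is not new, although we prove the form we need directly. It is implicit in the factorizations of Balocchi et al. (2024). Pitman and Winkel (2009) derive it from a different seating rule, and Rizzolo and Soto-Santarriaga (2026) apply it, for $\alpha=0$, to the oldest alleles in a Moran model. Choosing a convenient order for exchangeable draws is a standard device for urn schemes, used for unordered SSPs by Lijoi et al. (2008, proof of Proposition 1). The work closest in spirit is Cerquetti (2010), where a deletion property shortens posterior calculations under the unordered PYP. What we add is an order of arrival suited to the ordered problem, and the resulting proof.

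### 1.2 Organization of the paper

Section 2 recalls the prior. Section 3 states the independence identity, the theorem and its complements, and Section 4 discusses the scope of the argument. All proofs are in the appended Supplementary Material, where Sections S1.1 and S1.2 form the entire proof of the theorem.

## 2 The ordered PYP

Fix $\alpha\in[0,1)$ and $\theta>0$. Write $[N]=\{1,\ldots,N\}$ and $(a)_{(s)}=a(a+1)\cdots(a+s-1)$, with $(a)_{(0)}=1$. The BNP model is

$$
(T_i,X_i)\mid Q\ \overset{\text{iid}}{\sim}\ Q,\qquad i\ge1, \tag{1}
$$

where $Q$ is an ordered PYP with parameters $(\alpha,\theta)$. Here $X_i$ is the species of individual $i$ and $T_i$ is its weight, and distinct species have distinct weights. By (1), the observations are exchangeable.

For a finite set $U$ of individuals, let $\Pi_U$ be the partition of $U$ into species, with blocks listed by decreasing weight. The $j$-th block is said to have order $j$, and $\Pi_\varnothing$ is the empty list. If $V\subseteq U$, then $\Pi_V$ is a function of $\Pi_U$. As usual, we also call individuals customers and blocks tables.

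The prior is specified by its predictive rule, the ordered Chinese Restaurant Process (James, 2006). We need only the rule for order $1$, which is the case $j=1$ of the defining Equations (6)–(7) in Balocchi et al. (2024). Suppose that $\Pi_{[N]}$ has $s$ customers at the table of order $1$ and $u=N-s$ at other tables. Given $\Pi_{[N]}$, the next customer opens a new table of order $1$, or joins the existing table of order $1$, with respective probabilities

$$
q^{\rm new}=\frac{\theta+\alpha N}{(N+1)(\theta+N)},\qquad
q^{\rm old}=\frac{\alpha u+\theta(s+1)}{\alpha u+\theta s}\cdot\frac{N}{N+1}\cdot\frac{s-\alpha}{\theta+N}. \tag{2}
$$

For $s\ge1$ and $u\ge0$, define the positive number

$$
g(s,u)=\frac{\alpha u+\theta s}{u+s}\cdot\frac{(1-\alpha)_{(s-1)}}{(\theta+u)_{(s)}}. \tag{3}
$$

Then (2) reads

$$
q^{\rm new}=g(1,N),\qquad q^{\rm old}=\frac{g(s+1,u)}{g(s,u)}. \tag{4}
$$

The first formula also holds for an empty restaurant, since $g(1,0)=1$.

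## 3 BNP inference for the first $r$ order frequencies

Let $n,m\ge1$. The initial sample $[n]$ has $K_n$ species, with ordered frequencies $\mathbf M_n$. The enlarged sample $[n+m]$ has $K_{n+m}$ species, with ordered frequencies $W_{1,n+m},W_{2,n+m},\ldots$ A species is *old* if it occurs in the initial sample, and *new* otherwise. The number of new species is $K_m^{(n)}=K_{n+m}-K_n$.

### 3.1 Posterior distributions

We begin with a property of the prior. For a vector $\mathbf s$, put $|\mathbf s|_{1:j}=s_1+\cdots+s_j$ and $|\mathbf s|_{1:0}=0$. For positive integers $s_1,\ldots,s_r$ with sum at most $N$, set

$$
G_{r,N}(\mathbf s)=\prod_{j=1}^r g\big(s_j,\,N-|\mathbf s|_{1:j}\big). \tag{5}
$$

The rising factorials in the denominators are consecutive, so in the notation of Balocchi et al. (2024),

$$
G_{r,N}(\mathbf s)=\frac{C_{r,N}(\alpha,\theta,\mathbf s)}{(\theta+N-|\mathbf s|_{1:r})_{(|\mathbf s|_{1:r})}},\qquad
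C_{r,N}(\alpha,\theta,\mathbf s)=\prod_{j=1}^r\frac{\alpha(N-|\mathbf s|_{1:j})+\theta s_j}{N-|\mathbf s|_{1:j-1}}(1-\alpha)_{(s_j-1)}. \tag{6}
$$

Let $S_1,\ldots,S_r$ be disjoint nonempty subsets of $[N]$ of sizes $s_1,\ldots,s_r$, and let $U=[N]\setminus(S_1\cup\cdots\cup S_r)$. Write $E_N(S_1,\ldots,S_r)$ for the event that the first $r$ blocks of $\Pi_{[N]}$ are $S_1,\ldots,S_r$, in this order. Then

$$
\Pr[E_N(S_1,\ldots,S_r)\mid\Pi_U]=G_{r,N}(\mathbf s). \tag{7}
$$

Thus this event has probability $G_{r,N}(\mathbf s)$ and is independent of $\Pi_V$ for every $V\subseteq U$. Equation (7) is proved in Section S1.1.

Let $A_r$ be the event that the species of orders $1,\ldots,r$ in the enlarged sample are all new, and $B_r$ the event that they are all old. For $\mathbf w=(w_1,\ldots,w_r)$, abbreviate

$$
\binom{m}{\mathbf w}=\binom{m}{w_1,\ldots,w_r,\,m-|\mathbf w|_{1:r}}.
$$

**Theorem 1** (Balocchi et al., 2024). *Under the model (1), with $\alpha\in[0,1)$ and $\theta>0$, let $\mathbf m=(m_1,\ldots,m_k)$ be a vector of positive integers with sum $n$.*

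*i) For $r\ge1$ and positive integers $w_1,\ldots,w_r$ with $|\mathbf w|_{1:r}\le m$,*

$$
\begin{aligned}
&\Pr\big[A_r,\ W_{1,n+m}=w_1,\ldots,W_{r,n+m}=w_r,\ K_m^{(n)}\ge r\ \big|\ K_n=k,\ \mathbf M_n=\mathbf m\big]\\
&\qquad=\binom{m}{\mathbf w}\,G_{r,n+m}(\mathbf w).
\end{aligned}\tag{8}
$$

*ii) For $1\le r\le k$ and nonnegative integers $w_1,\ldots,w_r$ with $|\mathbf w|_{1:r}\le m$,*

$$
\begin{aligned}
&\Pr\big[B_r,\ W_{1,n+m}=w_1+m_1,\ldots,W_{r,n+m}=w_r+m_r\ \big|\ K_n=k,\ \mathbf M_n=\mathbf m\big]\\
&\qquad=\binom{m}{\mathbf w}\,\frac{G_{r,n+m}(\mathbf w+\mathbf m)}{G_{r,n}(\mathbf m)},
\end{aligned}\tag{9}
$$

*where only the first $r$ coordinates of $\mathbf m$ enter the right-hand side.*

The proof is in Section S1.2. By (6), these are Equations (17) and (18) of Balocchi et al. (2024), with the multiplication sign that opens the second line of their (18) read as the intended equality sign.

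For $r\ge2$, the first $r$ species may also be partly old and partly new. On $\{K_{n+m}\ge r\}$, let $O_r\subseteq[r]$ be the set of orders held by old species. Fix $J=\{j_1<\cdots<j_\ell\}\subseteq[r]$ with $0\le\ell\le k$. Put $a_{j_i}=m_i$ for $i\le\ell$, and $a_j=0$ for $j\notin J$. For nonnegative integers $w_1,\ldots,w_r$ with $|\mathbf w|_{1:r}\le m$ and every $w_j+a_j\ge1$,

$$
\begin{aligned}
&\Pr\big[K_{n+m}\ge r,\ O_r=J,\ W_{j,n+m}=w_j+a_j\text{ for }j\le r\ \big|\ K_n=k,\ \mathbf M_n=\mathbf m\big]\\
&\qquad=\binom{m}{\mathbf w}\,\frac{G_{r,n+m}(\mathbf w+\mathbf a)}{G_{\ell,n}(\mathbf m)},
\end{aligned}\tag{10}
$$

where $G_{0,n}=1$; see Section S1.3. The two parts of Theorem 1 are the cases $J=\varnothing$ and $J=[r]$.

### 3.2 The frequency of order 1

For $r=1$, the case of the oldest allele, the posterior probability that the highest-ranked species has already been observed is

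$$
b_n:=\Pr[B_1\mid K_n=k,\ \mathbf M_n=\mathbf m]=\frac{n}{n+m}\cdot\frac{(\theta+n+1-\alpha)_{(m)}}{(\theta+n)_{(m)}}. \tag{11}
$$

The BNP estimator of the frequency of order $1$ under squared loss is

$$
\mathbb E[W_{1,n+m}\mid K_n=k,\ \mathbf M_n=\mathbf m]
=b_n\left[m_1+\frac{m}{\theta+n+1-\alpha}\left(m_1+\frac{\theta}{n}+\frac{\theta(m_1-\alpha)}{\alpha(n-m_1)+\theta m_1}\right)\right]. \tag{12}
$$

Balocchi et al. (2024, Sections S1.6–S1.7) computed both quantities by summing the posterior distribution with the help of beta integrals, and (12) is a shorter form of their Equation (22). Section S1.4 below obtains both directly from (2).

## 4 Discussion

The proofs of (7)–(10) use only exchangeability and the form (4) of the predictive rule. The explicit expression (3) serves only to rewrite (5) as (6). Hence (7)–(10), with $G$ defined by (5), hold for every exchangeable ordered partition of the positive integers that satisfies (4) for some positive function $g$.

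This includes the regenerative composition structures whose decrement matrix $q$ has positive entries. By Gnedin and Pitman (2005, Equation (3) and Proposition 3.1), such a structure gives an ordered partition with block sizes $m_1,\ldots,m_k$ the probability $\prod_j g(m_j,m_{j+1}+\cdots+m_k)$, where $g(s,u)=q(s+u:s)/\binom{s+u}{s}$. Taking ratios yields (4).

As in the original theorem, we condition on the ordered frequencies of the initial sample. Inference that also uses the numerical values of the weights is a different problem, for which we refer to James (2006, Proposition 4.1).

## Supplementary Material

## S1 Proofs and details

### S1.1 Proof of Equation (7)

By exchangeability, we may let the customers arrive group by group in the order

$$
U,\ S_r,\ S_{r-1},\ \ldots,\ S_1,
$$

with any fixed order inside each group. The event $E_N(S_1,\ldots,S_r)$ occurs if and only if, for every $j$, the first customer of $S_j$ opens a new table of order $1$ and the other customers of $S_j$ join it. This places no condition on the seating of $U$.

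When the group $S_j$ begins to arrive, $u_j=N-|\mathbf s|_{1:j}$ customers are seated. Whatever their ordered partition, (4) shows that the group sits as required with conditional probability

$$
g(1,u_j)\cdot\frac{g(2,u_j)}{g(1,u_j)}\cdots\frac{g(s_j,u_j)}{g(s_j-1,u_j)}=g(s_j,u_j).
$$

Multiplying over $j=r,\ldots,1$ gives (7). $\square$

### S1.2 Proof of Theorem 1

The event $\{K_n=k,\mathbf M_n=\mathbf m\}$ is a disjoint union of events $D=\{\Pi_{[n]}=(D_1,\ldots,D_k)\}$ with $|D_j|=m_j$. It therefore suffices to prove (8) and (9) conditionally on each such $D$.

There are $\binom{m}{\mathbf w}$ ways to choose disjoint sets $F_1,\ldots,F_r\subseteq\{n+1,\ldots,n+m\}$ of sizes $w_1,\ldots,w_r$. These will be the additional customers at the first $r$ tables.

i) The event in (8) is the disjoint union, over these choices, of the events $E_{n+m}(F_1,\ldots,F_r)$. No $F_j$ meets $[n]$, so by (7) each of these events is independent of $D$ and has probability $G_{r,n+m}(\mathbf w)$. This proves (8).

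ii) Old species keep their relative order. Hence, on $D$, the event in (9) is the disjoint union, over the same choices, of the events $E=E_{n+m}(D_1\cup F_1,\ldots,D_r\cup F_r)$. Put $V=D_{r+1}\cup\cdots\cup D_k$ and write $D=H\cap L$, where

$$
H=E_n(D_1,\ldots,D_r),\qquad L=\{\Pi_V=(D_{r+1},\ldots,D_k)\}.
$$

We have $E\subseteq H$, and by (7) each of $E$ and $H$ is independent of $L$. Therefore

$$
\Pr[E\mid D]=\frac{\Pr[E\cap L]}{\Pr[H\cap L]}=\frac{\Pr[E]}{\Pr[H]}=\frac{G_{r,n+m}(\mathbf w+\mathbf m)}{G_{r,n}(\mathbf m)}.
$$

This proves (9). $\square$

### S1.3 Proof of Equation (10)

Take $D$ and $F_1,\ldots,F_r$ as in Section S1.2. Put $S_{j_i}=D_i\cup F_{j_i}$ for $i\le\ell$, and $S_j=F_j$ for $j\notin J$. On $D$, the event in (10) is the disjoint union of the $\binom{m}{\mathbf w}$ events $E=E_{n+m}(S_1,\ldots,S_r)$.

Define $V$, $H$ and $L$ as before, with $\ell$ in place of $r$; if $\ell=0$, then $H$ is the sure event. Again $D=H\cap L$ and $E\subseteq H$, and by (7) each of $E$ and $H$ is independent of $L$. Hence

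$$
\Pr[E\mid D]=\frac{\Pr[E]}{\Pr[H]}=\frac{G_{r,n+m}(\mathbf w+\mathbf a)}{G_{\ell,n}(\mathbf m)}.\qquad\square
$$

### S1.4 Proof of Equations (11) and (12)

Let $n\le N\le n+m$. Given $\Pi_{[N]}$, the probability that none of the customers $N+1,\ldots,n+m$ opens a new table of order $1$ is

$$
b_N=\prod_{i=N}^{n+m-1}\big(1-g(1,i)\big)=\prod_{i=N}^{n+m-1}\frac{i\,(\theta+i+1-\alpha)}{(i+1)(\theta+i)}.
$$

For $N=n$ this event is $B_1$, which gives (11).

For (12), condition on $\Pi_{[n]}$ and count the customers at the final table of order $1$. The initial sample contributes $m_1$ customers on $B_1$ and none otherwise. By exchangeability, each additional customer is at that table with the same probability as customer $n+1$. That customer ends there exactly when she takes order $1$ on arrival and no later customer opens a new table of order $1$. So the posterior mean is

$$
m_1b_n+m\,(q^{\rm new}+q^{\rm old})\,b_{n+1}=b_n\left[m_1+m\,\frac{q^{\rm new}+q^{\rm old}}{1-q^{\rm new}}\right],
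$$

where (2) is evaluated at $N=n$ and $s=m_1$. With $d=\alpha(n-m_1)+\theta m_1$, we have

$$
\frac{q^{\rm new}}{1-q^{\rm new}}=\frac{\alpha+\theta/n}{\theta+n+1-\alpha},\qquad
\frac{q^{\rm old}}{1-q^{\rm new}}=\frac{(m_1-\alpha)(1+\theta/d)}{\theta+n+1-\alpha},
$$

and (12) follows. $\square$

## References

Balocchi, C., Camerlenghi, F. and Favaro, S. (2024). A Bayesian nonparametric approach to species sampling problems with ordering. *Bayesian Analysis*, doi:10.1214/24-BA1418. Equation and section numbers refer to arXiv:2203.07342.

Cerquetti, A. (2010). On some Bayesian nonparametric estimators for species richness under two-parameter Poisson–Dirichlet priors. arXiv:1002.0535.

Donnelly, P. and Tavaré, S. (1986). The ages of alleles and a coalescent. *Advances in Applied Probability* 18, 1–19.

Gnedin, A. and Pitman, J. (2005). Regenerative composition structures. *Annals of Probability* 33, 445–479. Numbering refers to arXiv:math/0307307.

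Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

James, L. F. (2006). Poisson calculus for spatial neutral to the right processes. *Annals of Statistics* 34, 416–440.

Lijoi, A., Mena, R. H. and Prünster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. *Biometrika* 94, 769–786.

Lijoi, A., Prünster, I. and Walker, S. G. (2008). Bayesian nonparametric estimators derived from conditional Gibbs structures. *Annals of Applied Probability* 18, 1519–1547.

Pitman, J. and Winkel, M. (2009). Regenerative tree growth: binary self-similar continuum random trees and Poisson–Dirichlet compositions. *Annals of Probability* 37, 1999–2041.

Rizzolo, D. and Soto-Santarriaga, M. (2026). The oldest allele in a Moran model. arXiv:2608.23450.
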